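# Robinson's strong regularity under transposition

Claude

*Autonomous unpublished manuscript*

**Abstract** A square linear system is well posed exactly when its transpose is. We prove the same for Robinson's condition of strong regularity. For every closed convex set $C\subset\mathbb R^n$, the mapping $A+N_C$ is strongly regular at a point of the graph of $N_C$ if and only if $A^{\mathsf T}+N_C$ is, and the Lipschitz moduli are equal. Any convex subdifferential may replace $N_C$. The equivalence extends to reflexive Banach spaces when $A$ is symmetric or coercive up to a limit of finite-rank operators, and to every bounded $A$ on a Hilbert space when the subdifferential separates into finite-dimensional blocks. We also determine what happens below the Lipschitz level. In finite dimensions, and under a Fredholm-type condition in reflexive spaces, unique local solvability with Hölder exponent $\theta>1/2$ passes to the transposed problem with exponent $2-1/\theta$. Variational inequalities in $\mathbb R^3$ show that this exponent is optimal and that uniqueness can be lost at $\theta=1/2$. For nonconvex sets with limiting normals, even the Lipschitz statement fails.

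**Keywords** Implicit function theorems · Strong regularity · Variational inequalities · Transposition · Lipschitz modulus · Hölder stability

**Mathematics Subject Classification** 49J53 · 49J40 · 47J07 · 90C31

## 1 Introduction

Robinson's implicit function theorem [14] reduces the local study of a parameterized variational inequality to one hypothesis about its linearization. Dontchev and Rockafellar [4] developed that reduction for generalized equations

$$f(p,x)+F(x)\ni0,\qquad S(p)=\{x\mid f(p,x)+F(x)\ni0\},\tag{1}$$

where $F$ is any set-valued mapping between Banach spaces. Two features of Robinson's setting play no part in their argument: the range space is the dual of the domain, and $F$ is a normal cone mapping. We show here that these features give Robinson's hypothesis a symmetry that general mappings lack.

Let $X$ be a real Banach space and $F:X\rightrightarrows X^*$. Our main concern is with $F=\partial\varphi$ for a proper, lower semicontinuous (lsc), convex function $\varphi$. This includes the normal cone mapping $N_C$ of a nonempty closed convex set. The *transpose* of $A\in\mathcal L(X,X^*)$ is the operator $A^{\mathsf T}\in\mathcal L(X,X^*)$ with $\langle A^{\mathsf T}x,u\rangle=\langle Au,x\rangle$. We compare the problems

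$$y\in Ax+F(x)\qquad\text{and}\qquad y\in A^{\mathsf T}x+F(x).\tag{2}$$

A point of $\operatorname{gph}F$ corresponds to different values of $y$ in the two problems, so we attach local properties to that point.

**Strong regularity.** Let $(\bar x,\bar v)\in\operatorname{gph}F$, $\bar y=A\bar x+\bar v$ and $0<\theta\le1$. The mapping $A+F$ is *strongly regular of order $\theta$* at $(\bar x,\bar v)$ if there are neighborhoods $U$ of $\bar y$ and $V$ of $\bar x$ such that $(A+F)^{-1}(y)\cap V$ is a single point $\sigma_A(y)$ for every $y\in U$, and $\sigma_A$ is Hölder continuous with exponent $\theta$. For $\theta=1$ we say simply *strongly regular*. The *modulus* is then $\operatorname{lip}(\sigma_A;\bar y)$, the infimum of the Lipschitz constants of $\sigma_A$ on neighborhoods of $\bar y$.

Strong regularity of order $\theta$ implies, for some $\kappa$, the estimate

$$\|x-x'\|\le\kappa\,\|A(x-x')+v-v'\|^\theta\quad\text{for all }(x,v),(x',v')\in\operatorname{gph}F\text{ near }(\bar x,\bar v).\tag{3}$$

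The importance of the case $\theta=1$ comes from the following result, which is [4, Theorem 2.1] for affine approximations.

**Theorem 1.1** (Robinson; Dontchev and Rockafellar). *In (1), let $\bar x\in S(\bar p)$ and $\bar v=-f(\bar p,\bar x)$, with $f(\cdot,\bar x)$ continuous at $\bar p$. Suppose that $A+F$ is strongly regular at $(\bar x,\bar v)$ with modulus $\kappa$. Suppose also that $f(p,\cdot)-A$ has Lipschitz constant $\mu$ on a fixed neighborhood of $\bar x$ for all $p$ near $\bar p$, where $\kappa\mu<1$. Then $S$ has a single-valued localization $s$ at $\bar p$ for $\bar x$, and for each $\kappa'>\kappa/(1-\kappa\mu)$,*

$$\|s(p')-s(p)\|\le\kappa'\|f(p',s(p))-f(p,s(p))\|\quad\text{for }p,p'\text{ near }\bar p.$$

In particular, strong regularity survives small changes of $A$. Transposition is not a small change, and it can destroy strong regularity even for maximal monotone $F$: take $F=A$ to be an invertible skew matrix. For polyhedral normal cone mappings, however, Robinson [15] found a criterion that is visibly unaffected by transposition; see also [3].

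**Theorem 1.2** (the polyhedral criterion). *Let $C\subset\mathbb R^n$ be a convex polyhedron, let $\bar v\in N_C(\bar x)$, and let $K$ be the cone of tangent vectors to $C$ at $\bar x$ that are orthogonal to $\bar v$. Then $A+N_C$ is strongly regular at $(\bar x,\bar v)$ if and only if the compressions of $A$ to the linear spans of the faces of $K$ have nonzero determinants of one sign. The determinant on $\{0\}$ is taken to be $1$.*

For general convex sets, determinants no longer decide the matter. This is best seen through the following device.

**Normal maps.** Let $X=X^*$ be a Hilbert space and $F=\partial\varphi$. The resolvent $P=(I+F)^{-1}$ is nonexpansive and is the gradient of a convex function. The mapping $z\mapsto(P(z),z-P(z))$ parameterizes $\operatorname{gph}F$. The *normal map* is

$$T_A(z)=z+(A-I)P(z).$$

Strong regularity of $A+F$ at $(P(z),z-P(z))$ means that $T_A$ is a bi-Lipschitz homeomorphism between neighborhoods of $z$ and $T_A(z)$. Locally,

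$$\sigma_A=P\circ T_A^{-1},\qquad T_A^{-1}(y)=y+(I-A)\sigma_A(y).\tag{4}$$

In $\mathbb R^n$, the Jacobians of $T_A$ and $T_{A^{\mathsf T}}$ have equal determinants almost everywhere. If $A+F$ is strongly regular, the theory of mappings of bounded length distortion [11] therefore shows that $T_{A^{\mathsf T}}$ is locally open at a linear rate. Such mappings can branch, so this does not give uniqueness.

Ma and Sun [10] excluded branching for $C^2$-cone reducible sets. For those sets, the finite-dimensional Lipschitz case of our result could be assembled from their theorem and the preceding observation. They also exhibited branching over a semialgebraic convex set in $\mathbb R^3$. Ouyang and Milzarek [12] characterized the absence of branching for definable prox-regular subdifferentials, a setting that corresponds to symmetric $A$.

In Sect. 2 we prove a transposition theorem that requires no structure of $\varphi$ beyond convexity and covers all orders $\theta>1/2$ (Theorem 2.1). In infinite dimensions it has a Fredholm-type hypothesis. Section 3 removes that hypothesis for strongly regular problems that separate into finite-dimensional blocks. Section 4 shows that the Hölder exponents cannot be improved and that convexity cannot simply be dropped. We do not settle whether strong regularity transposes for every bounded $A$ and every convex $\varphi$ on an infinite-dimensional Hilbert space.

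Our main tool is the D-gap function of Peng [13] and of Yamashita, Taji and Fukushima [17]. Gradient inequalities for it were obtained by Li, Meng and Yang [8] under conditions such as restricted strong monotonicity. We use the fact that its derivative for one problem in (2) is a difference of two values of the *other* mapping. Retracting onto a zero set by a descent flow is an idea of Łojasiewicz [9], and Facchinei [6] used merit functions to study connectedness of solution sets. Uniqueness will come from combining connectedness with the area formula.

## 2 The transposition theorem

An operator is *approximable* if it is a norm limit of finite-rank operators. In Hilbert spaces this is the same as compactness. An operator $A$ is *coercive* if $\langle Ax,x\rangle\ge c\|x\|^2$ for some $c>0$ and all $x$.

**Essential strong regularity.** The mapping $A+F$ is *essentially strongly regular* at $(\bar x,\bar v)$ if $A+Q+F$ is strongly regular there for some $Q\in\mathcal L(X,X^*)$ of finite rank.

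By Theorem 1.1, an approximable $Q$ serves equally well. For $F\equiv0$, the condition says that $A$ is Fredholm of index zero.

Suppose that $X$ is reflexive, $F=\partial\varphi$, and $A_0$ is coercive. Then $A_0+F$ is maximal monotone and strongly monotone, so its inverse is a Lipschitz function on $X^*$ [1, Chap. 2]. Consequently, both $A+F$ and $A^{\mathsf T}+F$ are essentially strongly regular whenever $A$ is a coercive operator plus an approximable one. *In finite dimensions the condition always holds.*

**Theorem 2.1** (transposition). *Let $X$ be reflexive, let $F=\partial\varphi$ with $\varphi$ proper, lsc and convex, and let $(\bar x,\bar v)\in\operatorname{gph}F$. For $A\in\mathcal L(X,X^*)$, assume that*

*(a) estimate (3) holds with $1/2<\theta\le1$;*

*(b) $A^{\mathsf T}+F$ is essentially strongly regular at $(\bar x,\bar v)$.*

*Then $A^{\mathsf T}+F$ is strongly regular at $(\bar x,\bar v)$ of order*

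$$\gamma=2-\frac1\theta .\tag{5}$$

*If $\theta=1$, its modulus is at most $\kappa$.*

Formula (5) takes $1-1/k$ to $1-1/(k-1)$. Only the Lipschitz exponent passes without loss.

Assumption (b) cannot be omitted from this statement, as the unilateral shift on $\ell_2$ with $F\equiv0$ shows. For $\theta=1$ it is also necessary for the conclusion.

**Corollary 2.2** (invariance of Robinson's condition). *Let $X$ and $F$ be as in Theorem 2.1. Let $A=A_0+Q$, where $Q$ is approximable and $A_0$ is either symmetric or coercive; this is no restriction if $\dim X<\infty$. At every point of $\operatorname{gph}F$, the mapping $A+F$ is strongly regular if and only if $A^{\mathsf T}+F$ is, and the moduli are equal.*

*Proof* The hypothesis on $A$ is preserved by transposition, so one implication and one inequality suffice. Suppose that $A+F$ is strongly regular. Then (3) holds with $\theta=1$ and any $\kappa$ above the modulus. If $A_0$ is coercive, (b) was verified above. If $A_0$ is symmetric, (b) follows from $A=A^{\mathsf T}+(Q-Q^{\mathsf T})$. Apply Theorem 2.1. □

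In this setting, the hypothesis of Theorem 1.1 can therefore be checked on the transposed linearization, with no change in the constants.

The proof of Theorem 2.1 rests on a lemma that does not need (b). Replacing $\varphi$ by $\varphi(\bar x+\cdot)-\varphi(\bar x)-\langle\bar v,\cdot\rangle$, we may assume that

$$\bar x=0,\qquad\bar v=0,\qquad\varphi\ge\varphi(0)=0.\tag{6}$$

Write $Z(y)=\{x\mid y\in A^{\mathsf T}x+F(x)\}$.

**Lemma 2.3** *Assume (6) and the hypotheses of Theorem 2.1 other than (b). There is a constant $\lambda$ such that, for every neighborhood $W$ of $0$ in $X$, some $\delta>0$ has the following properties whenever $\|y\|<\delta$.*

*(i) If $\|x\|<\delta$ and $x\in Z(y')$, there is $x'\in Z(y)$ with $\|x'-x\|\le\lambda\|y-y'\|^\gamma$.*

*(ii) Any two points of $Z(y)$ of norm less than $\delta$ are joined by a continuous path in $Z(y)\cap W$.*

*If $\theta=1$, any $\lambda>\kappa$ can be used.*

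*Proof* For each $\varepsilon>0$, a reflexive space has a norm within a factor $1+\varepsilon$ of the given one such that it and its dual are locally uniformly convex [2, Sects. II.4 and VII.1]. Changing norms in either direction affects the constants by at most $(1+\varepsilon)^2$. We may thus assume that the given norm has these properties. The derivative $J$ of $\frac12\|\cdot\|^2$ then exists and is continuous, with $\|Jd\|=\|d\|$ and $\langle Jd,d\rangle=\|d\|^2$.

*Step 1: envelopes.* For $\alpha>0$ and $(x,w)\in X\times X^*$, let

$$E_\alpha(x,w)=\min_u\Big\{\varphi(u)-\langle w,u\rangle+\frac\alpha2\|x-u\|^2\Big\}.$$

There is a unique minimizer $u_\alpha$. With $d_\alpha=x-u_\alpha$, it satisfies

$$v_\alpha:=w+\alpha Jd_\alpha\in F(u_\alpha).\tag{7}$$

The minimizer is continuous in $(x,w)$. Indeed, if $(x_j,w_j)\to(x,w)$, the corresponding minimizers $u_j$ are bounded and form a minimizing sequence for the limit problem. Hence they converge weakly to $u_\alpha$. The functions $\varphi-\langle w,\cdot\rangle$ and $\frac\alpha2\|x-\cdot\|^2$ are weakly lsc, and their sum converges to its value at $u_\alpha$. Therefore $\|x-u_j\|\to\|x-u_\alpha\|$, and local uniform convexity gives $u_j\to u_\alpha$.

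An increment of $E_\alpha$ lies between the two increments of the objective obtained by freezing $u$ at the old and at the new minimizer. It follows that $E_\alpha$ is continuously differentiable, with partial derivatives $\alpha Jd_\alpha$ in $x$ and $-u_\alpha$ in $w$.

*Step 2: the D-gap function.* Fix $\alpha>0$ and put $\beta=\alpha+1$. From now on take $w=y-A^{\mathsf T}x$, and define

$$m_y(x)=E_\beta(x,w)-E_\alpha(x,w).$$

Inserting each minimizer into the other problem gives

$$\|d_\beta\|^2\le2m_y(x)\le\|d_\alpha\|^2.\tag{8}$$

If $x\in Z(y')$, monotonicity of $F$ and (7) give $\langle y'-y-\alpha Jd_\alpha,d_\alpha\rangle\ge0$. Thus

$$\sqrt{2m_y(x)}\le\|d_\alpha\|\le\|y-y'\|/\alpha\quad\text{for }x\in Z(y').\tag{9}$$

By (7)–(9), the zero set of $m_y$ is exactly $Z(y)$. The chain rule yields

$$\xi:=Dm_y(x)=A(u_\beta-u_\alpha)+\beta Jd_\beta-\alpha Jd_\alpha=A(u_\beta-u_\alpha)+v_\beta-v_\alpha.\tag{10}$$

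Although $m_y$ was built from $A^{\mathsf T}$, the last expression is the one appearing in (3).

At $(x,y)=(0,0)$, all of $u_\alpha,u_\beta,v_\alpha,v_\beta$ vanish. Choose $r>0$ so small that $W$ contains the ball of radius $r$ and that, for $\|x\|,\|y\|<r$, we have $\|\xi\|\le1$ and (3) applies to $(u_\alpha,v_\alpha)$ and $(u_\beta,v_\beta)$. Then $\|u_\beta-u_\alpha\|\le\kappa\|\xi\|^\theta$. Moreover,

$$\|\beta Jd_\beta-\alpha Jd_\alpha\|\ge\beta\|d_\beta\|-\alpha\|d_\alpha\|\ge\|d_\alpha\|-\beta\|u_\beta-u_\alpha\|.$$

Together with (8) and (10), this gives

$$\sqrt{2m_y(x)}\le\|\xi\|+(\beta+\|A\|)\|u_\beta-u_\alpha\|\le c\|\xi\|^\theta,\qquad c=1+\kappa(\beta+\|A\|).$$

Set $e=(2m_y)^{\gamma/2}$. This function is continuous because $\gamma>0$, which is where we use $\theta>1/2$. On the open set $O=\{x\mid\|x\|<r,\ e(x)>0\}$, formula (5) gives

$$\|De(x)\|=\gamma\,(2m_y(x))^{(\gamma-2)/2}\|\xi\|\ge\gamma c^{-1/\theta}.\tag{11}$$

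*Step 3: a retraction.* Fix $b$ with $0<b<\gamma c^{-1/\theta}$. By (11), each point of $O$ has a neighborhood on which some fixed unit vector $h$ satisfies $\langle De,h\rangle<-b$. A locally Lipschitz partition of unity produces a locally Lipschitz vector field $h$ on $O$ with $\|h\|\le1$ and $\langle De,h\rangle<-b$.

Let $\Omega=\{x\mid\|x\|+e(x)/b<r\}$. Take $x\in\Omega\cap O$, and let $x(t)$, $0\le t<t^*$, be the maximal trajectory of $h$ in $O$ starting at $x$. Then $t^*\le e(x)/b$, and $\|x(t)\|+e(x(t))/b$ does not increase. Since its speed is at most one, the trajectory has a limit $\pi(x)\in\Omega$. Maximality forces $e(\pi(x))=0$. Put $\pi(x)=x$ at zeros of $e$. Then

$$\pi(x)\in Z(y)\cap W,\qquad\|\pi(x)-x\|\le e(x)/b\quad\text{for }x\in\Omega.\tag{12}$$

By (12), $\pi$ is continuous at zeros of $e$. At any other $x\in\Omega$, given $\varepsilon>0$, choose $t<t^*$ with $e(x(t))<b\varepsilon$. For $x'$ near $x$, the trajectory from $x'$ exists up to time $t$, with $\|x'(t)-x(t)\|<\varepsilon$ and $e(x'(t))<b\varepsilon$. Since $\pi$ is constant along trajectories, (12) gives $\|\pi(x')-\pi(x)\|<3\varepsilon$. Thus $\pi$ is continuous on $\Omega$.

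The function $m_y(x)$ is jointly continuous and vanishes at $(0,0)$. Hence there is $\delta\in(0,r)$ such that $x\in\Omega$ whenever $\|x\|,\|y\|<\delta$. Applying $\pi$ to a line segment proves (ii). Taking $x'=\pi(x)$ and using (9) and (12) proves (i) with $\lambda=1/(b\alpha^\gamma)$. For $\theta=1$, this constant can be made arbitrarily close to $c/\alpha$, which tends to $\kappa$ as $\alpha\to\infty$. □

We also need the following consequence of the area formula [5, Sect. 3.3]: *if $\Phi$ is a Lipschitz mapping from a bounded open subset of $\mathbb R^k$ into $\mathbb R^k$, then $\Phi^{-1}(y)$ is finite for almost every $y$.*

*Proof of Theorem 2.1.* Assume (6). Take $Q$ from (b), let $E$ be its range, and let $\sigma_0$ be the Lipschitz localization of $(A^{\mathsf T}+Q+F)^{-1}$ on a bounded open neighborhood $U$ of $0$. There are a neighborhood $W$ of $0$ and $\eta>0$ such that, for $\|y\|<\eta$, every $x\in Z(y)\cap W$ has the form $x=\sigma_0(z)$ with $z=y+Qx\in U$. This $z$ solves

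$$\Phi(z):=z-Q\sigma_0(z)=y.$$

The Lipschitz mapping $\Phi$ preserves each coset of the finite-dimensional space $E$. By the area formula, $\Phi^{-1}(y)$ is finite for almost every $y$ in each coset; for $E=\{0\}$ this is trivial. Therefore the set $D$ of those $y$ for which $Z(y)\cap W$ is finite is dense in the ball of radius $\eta$.

Take $\delta<\eta$ from Lemma 2.3, and let $V$ be the open ball of radius $\delta$ in $X$. A path in a finite set is constant. By (ii), $Z(y)\cap V$ therefore has at most one point when $y\in D$ and $\|y\|<\delta$.

Now let $y$ be arbitrary with $\|y\|<\delta$, and let $x,x'\in Z(y)\cap V$. Choose $y_j\in D$ converging to $y$. By (i), there are $x_j,x_j'\in Z(y_j)$ with $x_j\to x$ and $x_j'\to x'$. Eventually both lie in $V$ and hence coincide. Thus $x=x'$.

Applying (i) at $x=0$, $y'=0$ shows that, for small $y$, the set $Z(y)\cap V$ does contain a point $\sigma(y)$, and $\|\sigma(y)\|\le\lambda\|y\|^\gamma$. Finally, apply (i) at $x=\sigma(y')$. For $y,y'$ near $0$, the resulting point lies in $V$ and so equals $\sigma(y)$. Hence $\|\sigma(y)-\sigma(y')\|\le\lambda\|y-y'\|^\gamma$. The last assertion of the lemma gives the bound on the modulus. □

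**Corollary 2.4** (global version). *In the setting of Corollary 2.2, $(A+F)^{-1}$ is a function on all of $X^*$ with Lipschitz constant $\kappa$ if and only if $(A^{\mathsf T}+F)^{-1}$ is.*

*Proof* Assume the first property. Then (3) holds on the whole graph with $\theta=1$. The restriction $\|\xi\|\le1$ in the proof of Lemma 2.3 is unnecessary for this exponent, so that proof works with $r=\infty$. Each $Z(y)$ is then a retract of $X$, hence nonempty and connected. By Corollary 2.2 its points are isolated, so it is a singleton. The same corollary bounds the Lipschitz modulus of $Z$ by $\kappa$ everywhere. Subdividing line segments gives the global bound. The converse is symmetric. □

The derivatives of the two localizations obey the reciprocity familiar from linear equations.

**Corollary 2.5** (reciprocity of sensitivities). *Let $X=\mathbb R^n$ and $F=\partial\varphi$ as above, and let $A+F$ be strongly regular at $(\bar x,\bar v)$. If either derivative in*

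$$D\sigma_{A^{\mathsf T}}(A^{\mathsf T}\bar x+\bar v)=D\sigma_A(A\bar x+\bar v)^{\mathsf T}$$

*exists, then both exist and the equality holds.*

*Proof* By Corollary 2.2, both normal maps are locally bi-Lipschitz at $\bar z=\bar x+\bar v$. Such a map is differentiable at a point exactly when its inverse is differentiable at the image. By (4), each of the two derivatives exists exactly when $H=DP(\bar z)$ does. The matrix $H$ is symmetric because $P$ is a gradient. With $M_A=I+(A-I)H$, the derivatives are $HM_{A^{\mathsf T}}^{-1}$ and $HM_A^{-1}$. The equality follows from $M_A^{\mathsf T}H=HM_{A^{\mathsf T}}$. □

## 3 Separable problems without compactness

In problems with infinitely many stages or agents, the coupling operator need not have any compactness, but the constraints often separate. Assumption (b) can then be dispensed with.

**Theorem 3.1** (transposition with finite-dimensional blocks). *Let the Hilbert space $X$ be the orthogonal sum of finite-dimensional subspaces $X_1,X_2,\dots$, and let*

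$$F(x)=\{v\in X\mid v_k\in\partial\varphi_k(x_k)\text{ for all }k\},$$

*where each $\varphi_k$ is proper, lsc and convex on $X_k$. For every $A\in\mathcal L(X,X)$ and every point of $\operatorname{gph}F$, the mapping $A+F$ is strongly regular there if and only if $A^{\mathsf T}+F$ is, and the moduli are equal.*

We will linearize all but finitely many blocks and pass to the limit. The following theorem of John [7] keeps the neighborhoods from shrinking.

**John's theorem.** *Let $T$ be a local homeomorphism from an open ball of radius $R$ in a Banach space into a Banach space. Suppose that $T$ has Lipschitz constant $\ell$ and that its local inverses have Lipschitz moduli at most $\ell'$. Then $\|z-z'\|\le\ell'\|T(z)-T(z')\|$ on the concentric open ball of radius $R/(\ell\ell')$.*

*Proof of Theorem 3.1.* Normalize each block as in (6). Then $F=\partial(\sum_k\varphi_k)$, and $P$ acts blockwise through resolvents $P_k$ with $P_k(0)=0$. Suppose that $A+F$ is strongly regular at $(0,0)$. For some $R,L>0$, the map $T_A$ is open on the open ball of radius $2R$ and satisfies

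$$\|z-z'\|\le L\|T_A(z)-T_A(z')\|\quad\text{for }\|z\|,\|z'\|<2R.\tag{13}$$

*Step 1: an invertible linearization.* By Rademacher's theorem there is $z^0$ with $\|z^0\|<R$ such that $H_k=DP_k(z_k^0)$ exists for every $k$. The operator $H=\bigoplus H_k$ is symmetric, with $0\le H\le I$. By dominated convergence it is the Gâteaux derivative of $P$ at $z^0$. By (13), $M=I+(A-I)H$ is bounded below.

Let $w$ be orthogonal to the range of $M$. Then

$$\langle T_A(z^0+h)-T_A(z^0),w\rangle=\langle P(z^0+h)-P(z^0)-Hh,\,(A-I)^{\mathsf T}w\rangle=o(\|h\|),$$

because the remainder has norm at most $2\|h\|$ and each of its blocks is $o(\|h\|)$. For small $t>0$ there is $h$ with $T_A(z^0+h)-T_A(z^0)=tw$ and $\|h\|\le Lt\|w\|$. Hence $w=0$, and $M$ is invertible. So is $M^{\mathsf T}=I+H(A^{\mathsf T}-I)$, and therefore so is $I+(A^{\mathsf T}-I)H$.

*Step 2: assumption (a) for partial linearizations.* Let $\Pi$ be the projection onto $Y=X_1\oplus\dots\oplus X_n$, and put

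$$P^n(z)=\Pi P(z)+(I-\Pi)Hz.$$

Each $H_k$ is the resolvent of the subdifferential of a convex quadratic function restricted to a subspace. Thus $P^n$ is the resolvent of a convex subdifferential $F^n$. Denote the corresponding normal maps by $T^n_A$.

We claim that each $z$ with $\|z\|<R$ has a neighborhood on which $T_A^n$ satisfies (13) with constant $2L$. Otherwise there are $z^j,\tilde z^j\to z$ with

$$t_j=\|z^j-\tilde z^j\|>2L\|T_A^n(z^j)-T_A^n(\tilde z^j)\|.$$

Since $Y$ is finite-dimensional, we may assume that $\Pi(z^j-\tilde z^j)/t_j\to a$ and $\Pi(P(z^j)-P(\tilde z^j))/t_j\to b$. For a fixed $g\in Y^\perp$, apply (13) to the points

$$\Pi z^j+(I-\Pi)z^0+t_jg\qquad\text{and}\qquad\Pi\tilde z^j+(I-\Pi)z^0.$$

Dividing by $t_j$ and taking limits gives

$$\|a+g\|\le L\|a+g+(A-I)(b+Hg)\|\quad\text{for every }g\in Y^\perp.$$

Now substitute $g=(I-\Pi)(z^j-\tilde z^j)/t_j$. The left side tends to $1$, while the right side has upper limit at most $1/2$. This contradiction proves the claim. Since $P^n$ is nonexpansive, (3) holds for $A+F^n$ at the corresponding graph points, with $\theta=1$ and $\kappa=2L$.

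*Step 3: assumption (b).* Let $B$ be the compression of $A^{\mathsf T}$ to $Y^\perp$. By Step 1, the operator $M_1=I+(B-I)H$ on $Y^\perp$ is Fredholm of index zero. The operator $H$ is injective on $\ker M_1$, since $Hz=0$ implies $M_1z=z$. Choose a finite-rank operator $Q_1$ whose range is a complement of the range of $M_1$ and which is injective on $H(\ker M_1)$. Then $M_1+Q_1H$ is injective of index zero, hence invertible.

The operator $I_Y\oplus(B+Q_1)$ differs from $A^{\mathsf T}$ by an operator of finite rank. Its normal map for $F^n$ is the invertible linear map $I_Y\oplus(M_1+Q_1H)$. Thus $A^{\mathsf T}+F^n$ is essentially strongly regular everywhere.

*Step 4: passage to the limit.* By Theorem 2.1 and (4), $T^n_{A^{\mathsf T}}$ is a local homeomorphism on the open ball of radius $R$, and its local inverses have moduli at most $\ell'=1+2L\|I-A\|$. It has Lipschitz constant $\ell=1+\|I-A\|$. Apply John's theorem and let $n\to\infty$. Since $P^n\to P$ pointwise,

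$$\|z-z'\|\le\ell'\|T_{A^{\mathsf T}}(z)-T_{A^{\mathsf T}}(z')\|\quad\text{for }\|z\|,\|z'\|<R/(\ell\ell').$$

This gives local uniqueness and Lipschitz dependence for the transposed problem, and Lemma 2.3(i) gives local existence. Hence $A^{\mathsf T}+F$ is strongly regular. The converse is symmetric. Theorem 2.1 now applies in both directions with $Q=0$ and gives equality of the moduli. □

## 4 Sharpness and the role of convexity

The loss in (5) already occurs for variational inequalities in three variables. Throughout this section, $\bar x=0\in\mathbb R^3$ and $\bar v=(0,0,-1)$.

**Theorem 4.1** (optimality of the exponent and the threshold). *Let $A(s,r,t)=(0,s,0)$. For each $\theta\in[1/2,1)$ there is a closed convex set $C\subset\mathbb R^3$ such that $A+N_C$ is strongly regular of order $\theta$ at $(\bar x,\bar v)$, and:*

*(a) if $\theta>1/2$, then $A^{\mathsf T}+N_C$ is not strongly regular there of any order greater than $2-1/\theta$;*

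*(b) if $\theta=1/2$, the solutions of $\bar v\in A^{\mathsf T}x+N_C(x)$ include a nontrivial line segment through $\bar x$.*

*Proof* Put $q=1/\theta-1\in(0,1]$. We will take $C=\operatorname{epi}\varphi$ for an lsc convex function $\varphi(s,r)$ with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Near the origin, $\varphi$ will have a Lipschitz gradient and be $C^2$ where $r\ne0$, with

$$\varphi_{sr}\ge c_1\rho^q,\qquad|\varphi_{ss}\varphi_{rr}|\le c_2\rho^{2q}.\tag{14}$$

Here the $c_i$ denote positive constants, and $\rho\ge|r|$ is a continuous function vanishing at the origin.

For $q=1$, take $\rho=|r|$ and

$$\varphi(s,r)=\frac{\max(r,0)^2}{1-s}+\frac{\max(-r,0)^2}{1+s}\quad\text{for }|s|\le\tfrac12,$$

with $\varphi=\infty$ otherwise. Both terms are perspectives of convex functions, hence convex. Differentiation gives (14).

For $q<1$, let $a=2/(1-q)>2$ and $\rho=(r^2+|s|^a)^{1/2}$. Take

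$$\varphi(s,r)=sr\rho^q+\varepsilon s^2\rho^{2q}+M|s|^a+M'r^2,$$

with positive constants to be chosen. This function is $C^2$ away from the origin. Under the scaling $(s,r)\mapsto(\tau^{1-q}s,\tau r)$, the functions

$$\rho,\quad\varphi,\quad\varphi_s,\quad\varphi_r,\quad\varphi_{ss},\quad\varphi_{sr},\quad\varphi_{rr}$$

are homogeneous of degrees $1,\ 2,\ 1+q,\ 1,\ 2q,\ q,\ 0$, respectively. This gives the Lipschitz gradient and the second inequality in (14). With $k=r^2/\rho^2\in[0,1]$,

$$(sr\rho^q)_{sr}=\rho^q\Big[1+qk+\frac q{1-q}(1-k)^2-qk(1-k)\Big]\ge\rho^q.$$

A small $\varepsilon$ therefore gives the first inequality in (14), whatever $M$ and $M'$ are.

It remains to arrange convexity. On the compact curve $\rho=1$, the second $s$-derivative of $sr\rho^q+\varepsilon s^2\rho^{2q}$ equals $2\varepsilon$ where $s=0$. That of $|s|^a$ is nonnegative, and positive where $s\ne0$. A large $M$ thus makes $\varphi_{ss}>0$ on the curve. A large $M'$ then makes $\varphi_{ss}\varphi_{rr}>\varphi_{sr}^2$ there. By scaling, the Hessian is positive definite away from the origin, so $\varphi$ is convex.

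In both cases, the graph of $N_C$ near $(\bar x,\bar v)$ consists of the pairs

$$x=(s,r,\varphi(s,r)),\qquad v=\nu(\varphi_s,\varphi_r,-1),$$

with $(s,r,\nu)$ near $(0,0,1)$. The equation $y=Ax+v$ reads

$$y_1=\nu\varphi_s,\qquad y_2=s+\nu\varphi_r,\qquad y_3=-\nu.$$

Since $y_2$ increases with $s$ at rate at least one, $(y_2,r,\nu)$ is a bi-Lipschitz system of local coordinates. In these coordinates $y_1$ is Lipschitz. For $r\ne0$ and close enough to the reference point, (14) gives

$$\frac{\partial y_1}{\partial r}=\nu\varphi_{sr}-\frac{\nu^2\varphi_{ss}\varphi_{rr}}{1+\nu\varphi_{sr}}\ge c_3|r|^q.$$

So for fixed $y_2$ and $\nu$, the increment of $y_1$ from $r$ to $r'>r$ is at least $c_4(r'-r)^{1+q}$. The equation is therefore uniquely solvable locally, with Hölder exponent $1/(1+q)=\theta$.

For the transposed problem, $A^{\mathsf T}(s,r,t)=(r,0,0)$. Taking $r=0$ and $\nu=1$ shows that

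$$x=(s,0,\varphi(s,0))\quad\text{solves}\quad\bar v+(\nabla\varphi(s,0),0)\in A^{\mathsf T}x+N_C(x).$$

If $q=1$, both $\varphi(s,0)$ and $\nabla\varphi(s,0)$ vanish, which proves (b). If $q<1$, homogeneity gives $\|\nabla\varphi(s,0)\|\le c_5|s|^{1/(1-q)}$ for small $s$, while $\|x\|\ge|s|$. No order above $1-q=2-1/\theta$ is possible, which proves (a). □

In Hilbert spaces, Corollary 2.2 also covers functions $\varphi$ that become convex after adding a multiple of $\|\cdot\|^2$, since the correction can be absorbed in $A$. It does not extend to arbitrary closed sets.

For a closed set $C$, let $N_C$ now denote the limiting normal cone mapping, whose graph is the closure of the graph of the regular normal cone mapping [16, Chap. 6].

**Theorem 4.2** (failure for a nonconvex set). *There are a closed semialgebraic set $C\subset\mathbb R^3$ and a skew matrix $A$ such that $A+N_C$ is strongly regular at $(\bar x,\bar v)$, but $(A^{\mathsf T}+N_C)^{-1}$ has no single-valued localization at $\bar v$ for $\bar x$.*

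*Proof* Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. We start from the winding map

$$\Phi(z)=\frac{z^2}{\sqrt2\,|z|},\qquad\Phi(0)=0,$$

a standard example of branching. It is Lipschitz and positively homogeneous, with $\det D\Phi=1$ away from $0$. Define

$$\xi(z)=i(\Phi(z)-z),\qquad w(z)=\tfrac12(z+\Phi(z)),\qquad h(z)=\tfrac12\langle w(z),\xi(z)\rangle.$$

With $K$ denoting multiplication by $i/2$,

$$w+K\xi=z,\qquad w-K\xi=\Phi(z).\tag{15}$$

The identity $\det D\Phi=1$ means that $D\Phi$ preserves the form $\langle a,ib\rangle$. It follows that the bilinear form $\langle Dw\,a,D\xi\,b\rangle$ is symmetric. Taking $a=z$ and using Euler's identity gives

$$Dh\,b=\langle w,D\xi\,b\rangle.\tag{16}$$

The map $\xi$ is proper because $|\xi(z)|\ge(1-1/\sqrt2)|z|$. Its Jacobian determinant is

$$2-\operatorname{tr}D\Phi=2-\tfrac3{\sqrt2}\cos(\arg z),$$

which vanishes on exactly two rays. Let $D_0$ be the union of their images, including the origin. Over the complement of $D_0$, the closed set

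$$\Sigma=\{(\xi(z),h(z))\mid z\in\mathbb R^2\}$$

is locally a finite union of graphs of smooth functions. By (16), their gradients are the values $w(z)$. By (15), distinct sheets over the same point have distinct gradients, so they can meet only along curves.

Let $D$ consist of $D_0$ and the points over which two sheets meet. This set is closed, nowhere dense and semialgebraic. Put

$$C=\Sigma\cup(D\times\mathbb R),\qquad A(\xi,t)=(K\xi,0).$$

Through each point of $D\times\mathbb R$, the set $C$ contains a vertical line. Regular normals at such points therefore have last coordinate zero. Near each of its other points, $C$ is a single smooth graph, whose normals are the multiples of $(w(z),-1)$. The set $\{z\mid\xi(z)\notin D\}$ is dense and $\xi$ is proper. Taking closures, we find that the graph of $N_C$ near $(\bar x,\bar v)$ consists exactly of the pairs

$$x=(\xi(z),h(z)),\qquad v=\nu(w(z),-1),$$

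with $(z,\nu)$ near $(0,1)$. By (15),

$$Ax+v=\big(z+(\nu-1)w(z),\,-\nu\big).$$

The contraction principle shows that $(z,\nu)$, and hence $x$, is locally a Lipschitz function of this vector. Thus $A+N_C$ is strongly regular.

On the other hand, $A^{\mathsf T}=-A$, so for $\nu=1$ we have

$$A^{\mathsf T}x+v=(\Phi(z),-1).$$

The parameters $z$ and $-z$ give the same right-hand side, whereas $\xi(z)-\xi(-z)=-2iz$. Letting $z\to0$ through nonzero values produces two distinct solutions, both arbitrarily close to $\bar x$, for right-hand sides arbitrarily close to $\bar v$. □
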